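# Leader-follower synchronization of strongly coupled boundary-controlled heat equations up to the cut-off frequency of the graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ heat equations with reaction coefficient $\alpha$, coupled in the domain with gain $\gamma$ over a connected undirected graph. Only $s<N$ of them are actuated at the boundary, each by an integral of its own error with respect to a leader. Kabalan, Ferrante, Casadei, Cristofaro and Prieur obtained synchronization for $\alpha<s\pi^2/(4N)$. We show that a suitable common kernel in the integral, together with a large enough $\gamma$, gives synchronization for every $\alpha$. For all large $\gamma$, we construct a kernel that works whenever $\alpha<\gamma\mu_*-\frac14\ln^2\gamma$, where $\mu_*$ is the cut-off frequency of the actuated set. Among common kernels that also stabilize an isolated agent, the slope $\mu_*$ is optimal. So is the constant $\frac14$, if no Laplacian eigenvector for $\mu_*$ vanishes on the actuated set. If the weights, including the zero ones, may be perturbed by $O(\gamma^{-1/2})$, no controller acting on the same inputs can guarantee a larger slope.

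## I. Introduction

### A. Background and contributions

A basic question in network control is how much instability can be overcome by acting on a few nodes. For finite-dimensional agents under proportional pinning, the answer is expressed through the smallest eigenvalue of the grounded Laplacian [2]. For parabolic agents, boundary protocols are available when every agent is actuated [3]–[5].

Kabalan, Ferrante, Casadei, Cristofaro and Prieur [1] studied heat equations with in-domain coupling in which only $s$ of the $N$ followers are actuated. Each of these feeds back the spatial mean of its own error, with a common gain $k$. Their main result [1, Theorem 2] provides a synchronizing coupling gain when

$$\alpha<\frac{s\pi^2}{4N},\qquad \Big|k-\frac{\pi^2}{2}\Big|<\frac\pi2\sqrt{\pi^2-\frac{4N\alpha}{s}}. \tag{1}$$

To our knowledge, this is the best available result for static local feedback in this model.

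Other approaches allow the controller to read the whole network. Kitsos and Fridman [6] stabilize cascades from one boundary input by a dynamic law, under a dissipativity assumption on the reaction matrix. State feedback for general parabolic systems is obtained in [7], [8] under Fattorini-type conditions, which can fail for coupled equations because of resonances between eigenvalues [9]. These results do not yield a protocol in which each agent uses only its own error.

We keep the static local architecture of [1] and replace the constant $k$ by a function $k(x)$, common to the actuated agents. The relevant graph quantity turns out to be the cut-off frequency $\mu_*$ from the sampling theory of graph signals [10]–[12]. For connected undirected follower graphs, our contributions are as follows.

1. For every $\alpha$ and every decay rate, we give an explicit kernel and an explicit sufficient coupling gain (Theorem 1). Constant kernels fail for all $\alpha\ge\pi^2$ (Proposition 2).
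2. Our main result (Theorem 2) gives, for every large $\gamma$, a kernel that synchronizes the network for all $\alpha<\gamma\mu_*-\frac14\ln^2\gamma$. The slope $\mu_*$ is never smaller than the algebraic connectivity or the grounded Laplacian eigenvalue. For the example of [1], it is about four times either of them.
3. This slope is optimal among common kernels that also stabilize an isolated agent, and among all kernels if $s=1$. In the first class, the logarithmic term is also optimal under a nondegeneracy condition (Theorem 3).
4. For large $\gamma$ and $\alpha\ge\gamma\mu_*+C\sqrt\gamma$, an $O(\gamma^{-1/2})$ increase of the weights, which may create weak links, makes synchronization impossible for every controller (Theorem 4).

Section II states the problem and Section III describes the closed-loop spectrum. Sections IV and V contain the sufficient and the necessary conditions. Section VI treats an example and Section VII concludes.

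### B. Preliminaries

*1) Notation:* The all-ones vector is $\mathbf 1_N$, and $\|\cdot\|$ is the spectral norm on matrices. The submatrix of $A$ with rows in $I$ and columns in $J$ is $A_{IJ}$. Complex square roots have nonnegative real part. We set $p_n=n^2\pi^2$ for $n\ge0$, and

$$\Delta(\zeta)=\sqrt\zeta\,\sinh\sqrt\zeta=\zeta\prod_{n\ge1}\Big(1+\frac{\zeta}{p_n}\Big).$$

This entire function has simple zeros at the points $-p_n$. For $y>0$, we have $\Delta(y)>0$ and $\Delta(-y)=-\sqrt y\sin\sqrt y$.

*2) Graph theory:* The followers form a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L=(l_{ij})$ has off-diagonal entries $-a_{ij}$ and zero row sums. Its eigenvalues are $0=\mu_1<\mu_2\le\dots\le\mu_N$. We fix real orthonormal eigenvectors $v_1=\mathbf 1_N/\sqrt N,v_2,\dots,v_N$ and let $V=[v_1\cdots v_N]$.

The actuated set is $S=\{1,\dots,s\}$, with $1\le s<N$, and $U$ is its complement. The *cut-off frequency* of $S$ is

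$$\mu_*=\min\big\{\mu:\ \text{some nonzero } v\in\operatorname{span}\{v_j:\mu_j\le\mu\}\text{ vanishes on }S\big\}.$$

We fix a unit vector attaining this minimum:

$$v_*=\sum_{\mu_j\le\mu_*}\theta_jv_j,\qquad v_*|_S=0. \tag{2}$$

A dimension count and the Rayleigh quotient of $v_*$ give

$$\max\{\mu_2,\lambda_{\min}(L_{UU})\}\le\mu_*\le\mu_{s+1}. \tag{3}$$

## II. Problem statement

On $x\in(0,1)$, the followers obey

$$\partial_tz_i=\partial_x^2z_i+\alpha z_i-\gamma\sum_{j=1}^Nl_{ij}z_j+f,\qquad \partial_xz_i(0,t)=u_i(t),\quad \partial_xz_i(1,t)=0,$$

with $\alpha\in\mathbb R$ and $\gamma>0$. The leader $z_l$ obeys the same equation with no coupling and no input. This is the setting of [1, Theorem 2], with $g=-\gamma$ in the notation used there.

Let $e_i=z_i-z_l$. Given a real kernel $k\in\mathbf L^2(0,1)$, the protocol is

$$u_i(t)=\int_0^1k(x)e_i(x,t)\,dx\quad(i\in S),\qquad u_i=0\quad(i\in U). \tag{4}$$

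A constant $k$ gives the protocol of [1]. Let $M$ be the diagonal matrix with ones on $S$ and zeros on $U$. Then $\dot e=\mathcal Ae$, where

$$\mathcal Ae=e''+(\alpha I-\gamma L)e,\qquad D(\mathcal A)=\Big\{e\in\mathbf H^2(0,1;\mathbb C^N):\ e'(1)=0,\ e'(0)=M\!\int_0^1\!ke\Big\}.$$

The network *synchronizes at rate* $\nu>0$ if there is $C$ such that $\|e(t)\|_{\mathbf L^2}\le C\exp(-\nu t)\|e(0)\|_{\mathbf L^2}$ for all solutions. It *synchronizes* if this holds for some $\nu>0$.

**Proposition 1.** *The operator $\mathcal A$ generates an analytic semigroup on $\mathbf L^2(0,1;\mathbb C^N)$. Its growth bound is the supremum of the real parts of the eigenvalues of $\mathcal A$.*

*Proof.* The operator $-\mathcal A$ is associated with the continuous form

$$(e,\psi)\mapsto\int_0^1\big(\psi'^*e'+\psi^*(\gamma L-\alpha I)e\big)+\psi(0)^*M\int_0^1ke$$

on $\mathbf H^1$. For $\psi=e$, the last term is bounded by $C\|e\|_{\mathbf H^1}\|e\|_{\mathbf L^2}$. The form is therefore coercive after adding a multiple of the $\mathbf L^2$ inner product, so $\mathcal A$ generates an analytic semigroup [13, Ch. 1]. The resolvent is compact because $\mathbf H^1$ embeds compactly in $\mathbf L^2$. Finally, the growth bound of an analytic semigroup equals the spectral bound of its generator [14, Cor. IV.3.12]. ∎

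## III. Partially controlled parabolic systems

We now reduce the problem to locating the zeros of one entire function. Let $Z=\zeta I+\gamma L$, whose eigenvalues are $\zeta_j=\zeta+\gamma\mu_j$. Define

$$P(\zeta)=\Delta(\zeta)+\int_0^1k(x)\cosh\big((1-x)\sqrt\zeta\big)dx,\qquad R=\frac P\Delta,$$

$$\chi(\zeta)=\det\big[MP(Z)+(I-M)\Delta(Z)\big]. \tag{5}$$

**Lemma 1.** *The number $\alpha+\zeta$ is an eigenvalue of $\mathcal A$ if and only if $\chi(\zeta)=0$. Moreover,*

$$\chi(\zeta)=\sum_{|J|=s}\omega_J\prod_{j\in J}P(\zeta_j)\prod_{j\notin J}\Delta(\zeta_j), \tag{6}$$

*where $J$ ranges over subsets of $\{1,\dots,N\}$ and the weights $\omega_J=(\det V_{SJ})^2$ sum to one.*

*Proof.* The solutions of $e''=Ze$, $e'(1)=0$ are $e(x)=\cosh((1-x)\sqrt Z)y$ with $y\in\mathbb C^N$. The boundary condition at $0$ reads $-\Delta(Z)y=M(P-\Delta)(Z)y$. This proves the first claim.

When $\Delta(Z)$ is invertible, factoring it out of (5) gives

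$$\chi(\zeta)=\det\Delta(Z)\,\det\big(R(Z)_{SS}\big). \tag{7}$$

Since $R(Z)=V\operatorname{diag}(R(\zeta_j))V^T$, the Cauchy–Binet formula gives (6), which extends to all $\zeta$ by continuity. The same formula applied to $(VV^T)_{SS}=I_s$ gives $\sum_J\omega_J=1$. ∎

We introduce the margins

$$\sigma(k,\gamma)=-\sup\{\operatorname{Re}\zeta:\chi(\zeta)=0\},\qquad \sigma_0(k)=-\sup\{\operatorname{Re}\zeta:P(\zeta)=0\}.$$

The network synchronizes if and only if $\alpha<\sigma(k,\gamma)$, and it then does so at every rate below $\sigma(k,\gamma)-\alpha$. Likewise, an actuated agent with no neighbours tracks the leader exponentially if and only if $\alpha<\sigma_0(k)$. Hence

$$\alpha_*(\gamma)=\sup_{k\in\mathbf L^2(0,1)}\min\{\sigma(k,\gamma),\sigma_0(k)\}$$

is the threshold on $\alpha$ for kernels that synchronize the network and also stabilize an isolated agent.

**Lemma 2.** *Let $R$ be a real rational function with $R(\infty)=1$ whose poles are simple and belong to $\{-p_n:n\ge0\}$. Write $R(\zeta)=1+\sum_nc_n/(\zeta+p_n)$. Then the kernel $k(x)=\sum_nc_n\cos(n\pi x)$ satisfies $P=\Delta R$.*

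*Proof.* Two integrations by parts give $\int_0^1\cos(n\pi x)\cosh((1-x)\sqrt\zeta)\,dx=\Delta(\zeta)/(\zeta+p_n)$. ∎

As a first application, we determine exactly what the protocol of [1] achieves.

**Proposition 2.** *If $k$ is constant, then $\sigma(k,\gamma)=\min\{\pi^2,\lambda_{\min}(\gamma L+kM)\}$. Some $\gamma>0$ gives synchronization if and only if $\alpha<\pi^2$ and $k>N\alpha/s$.*

*Proof.* Here $P(\zeta)=(\zeta+k)\Delta(\zeta)/\zeta$. Hence (5) becomes $\chi(\zeta)=\det(Z+kM)\prod_j\Delta(\zeta_j)/\zeta_j$, which gives the formula for $\sigma$.

Testing with $v_1$ shows that $\lambda_{\min}(\gamma L+kM)\le ks/N$. As $\gamma\to\infty$, unit minimizers of the Rayleigh quotient approach $\ker L$, so this eigenvalue tends to $ks/N$. ∎

## IV. Sufficient conditions for synchronization

### A. An explicit design for every reaction coefficient

The first design reflects the slow poles across a vertical line, as in classical minimum-energy stabilization. For $a>0$, let

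$$Q_a(\zeta)=\prod_{p_n<a}\frac{\zeta+2a-p_n}{\zeta+p_n},\qquad \Sigma_a=2\sum_{p_n<a}(a-p_n).$$

**Theorem 1.** *Let $a>0$, and let $k$ be the kernel associated by Lemma 2 with $R=1+\frac Ns(Q_a-1)$. If*

$$\gamma\mu_2\ge a+\frac{\Sigma_a}{\ln(1+s/N)}, \tag{8}$$

*then $\sigma(k,\gamma)\ge a$. In particular, given $\alpha\in\mathbb R$ and $\nu>0$, any $a>\max\{0,\alpha+\nu\}$ gives synchronization at rate $\nu$ under (8).*

*Proof.* Let $\operatorname{Re}\zeta>-a$. Then $|1/Q_a(\zeta)|\le1$, and the entire function $\Delta Q_a$ does not vanish at $\zeta$. For $j\ge2$, condition (8) gives $\operatorname{Re}\zeta_j>\Sigma_a/\ln(1+s/N)$. Therefore $\Delta(\zeta_j)\ne0$ and

$$|R(\zeta_j)-1|\le\frac Ns\big(\exp(\Sigma_a/\operatorname{Re}\zeta_j)-1\big)<1.$$

Thus $E=\big(\sum_{j\ge2}(R(\zeta_j)-1)v_jv_j^T\big)_{SS}$ has norm less than one.

Let $\Pi=\mathbf 1_s\mathbf 1_s^T/s$ and $W=I-\Pi+\Pi/Q_a(\zeta)$, so that $\|W\|\le1$. Away from the poles of $Q_a$, we have $R(Z)_{SS}=W^{-1}+E$. By (7),

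$$\chi(\zeta)=(\Delta Q_a)(\zeta)\,\det(I+WE)\prod_{j\ge2}\Delta(\zeta_j).$$

This identity extends to the poles by continuity, and none of its factors vanishes. ∎

### B. Synchronization up to the cut-off frequency

Condition (8) requires $\gamma$ of order $a^{3/2}$. Our main result gives a linear relation.

**Theorem 2.** *There is $\gamma_0$, depending only on $L$ and $S$, with the following property. For every $\gamma\ge\gamma_0$ there is a kernel $k$, a linear combination of at most $\gamma+2$ cosines, such that*

$$\min\{\sigma(k,\gamma),\sigma_0(k)\}\ge\gamma\mu_*-\tfrac14\ln^2\gamma.$$

*Hence, for every $\alpha<\gamma\mu_*-\frac14\ln^2\gamma$, the protocol (4) synchronizes the network at every rate below $\gamma\mu_*-\frac14\ln^2\gamma-\alpha$.*

The idea is to prevent cancellation in (6) by two different mechanisms. At low frequencies, one term dominates all terms that are not positive multiples of it. At high frequencies, all terms have nearly the same phase. The next lemma constructs a function $R$ for which these two regimes overlap.

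**Lemma 3.** *Let $0<\varepsilon<1$ and $0<d\le D$. There is $\kappa>0$ such that, for all large $\gamma$, some $R$ as in Lemma 2, with at most $\gamma+2$ poles, has the following properties.*

*(a) The function $P=\Delta R$ has no zero in $\operatorname{Re}\zeta\ge-D\gamma$.*

*Moreover, for $\operatorname{Re}w\ge\frac14\ln^2\gamma$ and $b\in[d\gamma,D\gamma]$, the ratio $\rho(w,b)=R(w)/R(w-b)$ satisfies:*

*(b) $\rho\neq0$ and $|\arg\rho|\le\varepsilon$, if $|w|\ge\kappa\gamma^2$;*

*(c) $|\rho|\le\varepsilon$, if $|w|\le3\kappa\gamma^2$.*

*Here $\rho=0$ when $w-b$ is a pole of $R$.*

*Proof.* Let $H=\max\{100,4D/\varepsilon\}$. Choose $\kappa\in(0,\frac12)$ so small that

$$4D\kappa\le\frac\varepsilon2,\qquad \frac dH\Big(\frac12\ln\frac1{2\kappa}-2\Big)\ge\ln\frac2\varepsilon. \tag{9}$$

Throughout the proof, $\gamma$ is large in terms of $\varepsilon,d,D$ only.

*Step 1: construction.* Set

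$$h=H\gamma,\quad n_0=\lceil\kappa^2\gamma\rceil,\quad m_0=\lceil\kappa\gamma\rceil,\quad m_1=\lceil\gamma\rceil,\quad K=n_0+m_1-m_0+1.$$

Then $K\le m_1+1\le\gamma+2$, $n_0\le2\kappa^2\gamma$ and $2\le m_0\le2\kappa\gamma$.

For $m_0\le m\le m_1$, let $t_m$ be the smallest $p_n$ with $p_n\ge mh$. Since $m\le2\gamma$ and $H\ge100$,

$$t_m-mh<2\pi\sqrt{mh}+\pi^2\le2\pi\sqrt{2H}\,\gamma+\pi^2\le h.$$

So $t_m\in[mh,(m+1)h)$, and these numbers are distinct. They are at least $100\kappa\gamma^2$, and hence exceed every $p_n$ with $n<n_0$. For $m_1<m\le m_1+K$, put $t_m=mh$. Define $R=R_0R_1$, where

$$R_0(\zeta)=\prod_{n=0}^{n_0-1}\frac1{\zeta+p_n},\qquad R_1(\zeta)=\frac{\prod_{m=m_1+1}^{m_1+K}(\zeta+t_m)}{\prod_{m=m_0}^{m_1}(\zeta+t_m)}. \tag{10}$$

The numerator and denominator of $R$ are monic of degree $K$, so Lemma 2 applies. Every zero of $\Delta R$ is of the form $-t_m$ with $m>m_1$, or $-p_n$ with $n\ge n_0$. All of these are at most $-\pi^2\kappa^4\gamma^2<-D\gamma$. This proves (a).

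*Step 2: proof of (b).* Let $|w|\ge\kappa\gamma^2$ and $y=\operatorname{Im}w$, and let $\zeta$ lie on the horizontal segment $[w-b,w]$. Since $\operatorname{Re}w\ge0$, we have $|\zeta+p_n|\ge|w|-D\gamma\ge\kappa\gamma^2/2$. Hence

$$\Big|\frac{R_0'}{R_0}(\zeta)\Big|\le\frac{2n_0}{\kappa\gamma^2}\le\frac{4\kappa}\gamma.$$

Since $H\ge D$, we also have $\operatorname{Re}\zeta+t_m\ge(m-1)h$. Hence

$$\Big|\operatorname{Im}\frac{R_1'}{R_1}(\zeta)\Big|\le\sum_{m\ge2}\frac{|y|}{(m-1)^2h^2+y^2}\le\frac\pi{2h}.$$

The function $R$ has no zero or pole on the segment, so $\rho=\exp\int_{w-b}^wR'/R$. It follows that $\rho\ne0$ and $|\arg\rho|\le4D\kappa+\pi D/(2H)\le\varepsilon$.

*Step 3: the factor $R_1$ in (c).* Let $|w|\le3\kappa\gamma^2$. On the segment $[w-b,w]$ we have $|\zeta|\le4\kappa\gamma^2\le t_m/25$. Consequently,

$$\operatorname{Re}\frac1{\zeta+t_m}\ge\frac{23}{24t_m}\ge\frac1{2mh},\qquad \frac1{|\zeta+t_m|}\le\frac2{mh}.$$

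We use the first bound for the poles and the second for the zeros:

$$-\operatorname{Re}\frac{R_1'}{R_1}(\zeta)\ge\frac1{2h}\sum_{m=m_0}^{m_1}\frac1m-\frac{2K}{(m_1+1)h}\ge\frac1h\Big(\frac12\ln\frac1{2\kappa}-2\Big).$$

Integrating along the segment and using (9), we get $|R_1(w)/R_1(w-b)|\le\varepsilon/2$.

*Step 4: the factor $R_0$ in (c).* It remains to prove that

$$\rho_0=\prod_{n<n_0}\frac{w-b+p_n}{w+p_n}$$

has modulus at most $2$. From $|w-b+p_n|^2\le|w+p_n|^2+b^2$ and $|w+p_n|\ge|w|$, we get $|\rho_0|\le\exp\big(n_0b^2/(2|w|^2)\big)$. Since $n_0b^2=O(\gamma^3)$, this settles the case $|w|\ge\gamma^{7/4}$.

Now let $|w|\le\gamma^{7/4}$. The product formula for $\Delta$ gives

$$\rho_0=\frac{\Delta(w-b)}{\Delta(w)}\prod_{n\ge n_0}\frac{w+p_n}{w-b+p_n}.$$

For $n\ge n_0$ we have $|w-b+p_n|\ge p_n/2$. The last product therefore has modulus at most $\exp\big(2b\sum_{n\ge n_0}p_n^{-1}\big)\le\exp(D/\kappa^2)$.

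Next, $|\sinh\xi|\le\exp(\operatorname{Re}\xi)$ for $\operatorname{Re}\xi\ge0$, and $|\sinh\xi|\ge\frac14\exp(\operatorname{Re}\xi)$ for $\operatorname{Re}\xi\ge1$. Also $\operatorname{Re}\sqrt w\ge\sqrt{\operatorname{Re}w}\ge\frac12\ln\gamma$. Thus

$$|\rho_0|\le4\exp(D/\kappa^2)\sqrt{1+b/|w|}\,\exp(-q),\qquad q=\operatorname{Re}\big(\sqrt w-\sqrt{w-b}\big). \tag{11}$$

If $|w|\le\gamma^{1/4}$, then $\operatorname{Re}\sqrt{w-b}\le|w|/\big(2\sqrt{b-|w|}\big)\le1$, so $q\ge\frac12\ln\gamma-1$. Since $|w|\ge\frac14\ln^2\gamma$, the bound in (11) is $O(1/\ln\gamma)$.

If $\gamma^{1/4}\le|w|\le\gamma^{7/4}$, then

$$q=\operatorname{Re}\frac b{\sqrt w+\sqrt{w-b}}\ge\frac{b\sqrt{|w|/2}}{4(|w|+b)}\ge\frac{\min\{1,d\}}{8\sqrt2}\,\gamma^{1/8}.$$

In both cases the bound in (11) tends to zero, uniformly in $w$ and $b$. Hence $|\rho_0|\le2$, and (c) follows. ∎

*Proof of Theorem 2.* We select the dominant term of (6) by the greedy rule. The comparison below is Gale's optimality property [15], which we verify directly.

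Let $b_j=v_j|_S\in\mathbb R^s$. These vectors span $\mathbb R^s$, and $\omega_J>0$ exactly when $(b_j)_{j\in J}$ is a basis. Let

$$J_0=\{j:\ b_j\notin\operatorname{span}(b_1,\dots,b_{j-1})\}.$$

Then $|J_0|=s$ and $\omega_{J_0}>0$. If $j\notin J_0$, a nontrivial combination of $v_1,\dots,v_j$ vanishes on $S$. Hence

$$\mu_j\ge\mu_*\quad\text{for all }j\notin J_0. \tag{12}$$

Let $\omega_J>0$. For every $n$,

$$|J\cap\{1,\dots,n\}|\le\operatorname{rank}(b_1,\dots,b_n)=|J_0\cap\{1,\dots,n\}|.$$

Write $J_0\setminus J=\{i_1<\dots<i_r\}$ and $J\setminus J_0=\{j_1<\dots<j_r\}$, where $r\le s$. Removing the common elements from the last inequality shows that $i_\ell<j_\ell$ for every $\ell$.

Let $d$ be half the smallest distance between distinct eigenvalues of $L$. Let $D=2\mu_N$ and $\varepsilon=\min\{\omega_{J_0}/2,1/s\}$. Take $R$ from Lemma 3 and $k$ from Lemma 2. By (a), $\sigma_0(k)\ge D\gamma\geq\gamma\mu_*$.

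Now let $\operatorname{Re}\zeta\ge\frac14\ln^2\gamma-\gamma\mu_*$. By (a), $P(\zeta_j)\ne0$ for all $j$. By (12), $\operatorname{Re}\zeta_j\ge\frac14\ln^2\gamma$ for $j\notin J_0$. Thus

$$\chi_0(\zeta)=\prod_{j\in J_0}P(\zeta_j)\prod_{j\notin J_0}\Delta(\zeta_j)\neq0.$$

Dividing (6) by this quantity gives

$$\frac{\chi(\zeta)}{\chi_0(\zeta)}=\sum_{\omega_J>0}\omega_JT_J,\qquad T_J=\prod_{\ell=1}^r\frac{R(\zeta_{j_\ell})}{R(\zeta_{i_\ell})},\qquad T_{J_0}=1. \tag{13}$$

A factor with $\mu_{i_\ell}=\mu_{j_\ell}$ equals one. Every other factor is a ratio $\rho(w,b)$ covered by Lemma 3, with $w=\zeta_{j_\ell}$ and $b=\gamma(\mu_{j_\ell}-\mu_{i_\ell})$. For large $\gamma$, we have $|w-\zeta|\le D\gamma\le\kappa\gamma^2$.

- If $|\zeta|\le2\kappa\gamma^2$, then (c) applies. Each $T_J$ equals one or has modulus at most $\varepsilon$. The real part of (13) is at least $\omega_{J_0}-\varepsilon>0$.
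- If $|\zeta|\ge2\kappa\gamma^2$, then (b) applies. Each $T_J$ satisfies $|\arg T_J|\le s\varepsilon\le1<\pi/2$. The real part of (13) is at least $\omega_{J_0}>0$.

In both cases $\chi(\zeta)\ne0$, which proves the theorem. ∎

*Remark 1.* Theorem 2 is asymptotic. The value of $\gamma_0$ produced by the proof is very large, and the kernel depends on $\gamma$, though not on $\alpha$. For moderate parameters one should use Theorem 1, whose kernel works for every $\gamma$ satisfying (8).

## V. Necessary conditions for synchronization

### A. Static local protocols

**Theorem 3.** *The following statements hold.*

*(i) $\displaystyle\lim_{\gamma\to\infty}\alpha_*(\gamma)/\gamma=\mu_*$.*

*(ii) If no eigenvector of $L$ for the eigenvalue $\mu_*$ vanishes on $S$, then*

$$\limsup_{\gamma\to\infty}\frac{\gamma\mu_*-\alpha_*(\gamma)}{\ln^2\gamma}=\frac14.$$

*(iii) If $s=1$, then $\mu_*=\mu_2$. Moreover, for all large $\gamma$, every kernel $k$ satisfies $\sigma(k,\gamma)\le(\sqrt{\gamma\mu_2}+2\pi)^2$.*

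*Proof.* We first derive a sign condition. Suppose that $\alpha_*(\gamma)>a$ for some real $a$. Then there is a kernel for which $P$ and $\chi$ have no zero in $\operatorname{Re}\zeta\ge-a$. By the definition of $P$, we have $P/\Delta\to1$ as $\zeta\to+\infty$. Hence $P>0$ on $[-a,\infty)$. On this half-line, (5) gives

$$\chi(\zeta)=\det P(Z)\,\det G(\zeta),\qquad G(\zeta)=\big((\Delta/P)(Z)\big)_{UU}.$$

The matrix $G(\zeta)$ is real symmetric, continuous and nonsingular on $[-a,\infty)$, and it tends to the identity at $+\infty$. It is therefore positive definite throughout. Testing it with the vector (2), which is supported on $U$, yields

$$\sum_{\mu_j\le\mu_*}\theta_j^2\,\frac{\Delta(\zeta_j)}{P(\zeta_j)}>0\qquad\text{for all }\zeta\ge-a. \tag{14}$$

*Proof of (i).* Fix $\eta>0$, and let $\Lambda$ be the set of distinct eigenvalues of $L$ not exceeding $\mu_*$. Let $t$ be uniformly distributed on $(\mu_*,\mu_*+\eta)$. We claim that the law of $\big(\sqrt{\gamma(t-\mu)}\big)_{\mu\in\Lambda}$ modulo $2\pi$ converges, as $\gamma\to\infty$, to the uniform law on the torus.

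To see this, take a nonzero $(n_\mu)\in\mathbb Z^\Lambda$, and let $\bar\mu$ be the largest $\mu$ with $n_\mu\ne0$. The function $F(t)=\sum_{\mu\le\bar\mu} n_\mu\sqrt{t-\mu}$ is analytic on $(\bar\mu,\infty)$, and $F'$ is unbounded near $\bar\mu$. So $F'$ has only isolated zeros there, and the law of $F(t)$ has a density. By the Riemann–Lebesgue lemma, the mean of $\exp(i\sqrt\gamma F(t))$ tends to zero. Weyl's criterion now gives the claim.

Thus, for all large $\gamma$, some $t\in(\mu_*,\mu_*+\eta)$ satisfies $\sin\sqrt{\gamma(t-\mu)}>0$ for every $\mu\in\Lambda$. At $\zeta=-\gamma t$, all the values $\Delta(\zeta_j)$ in (14) are then negative. This rules out $\alpha_*(\gamma)>\gamma(\mu_*+\eta)$. Together with Theorem 2, it proves (i).

*Proof of (ii).* By Theorem 2, the upper limit is at most $\frac14$. By the assumption, $\theta_j\ne0$ for some $j$ with $\mu_j<\mu_*$.

Dirichlet's simultaneous approximation theorem gives a sequence of integers $r\to\infty$ along which $r\sqrt{\mu_*-\mu_j}\to0$ modulo $2\pi$, for all $j$ with $\mu_j<\mu_*$. Fix $c\in(0,\frac14)$ and put

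$$\gamma=(r+\mu_*^{-1/2})^2,\qquad y=c\ln^2\gamma,\qquad a=\gamma\mu_*-y,\qquad \zeta=-a.$$

For $\mu_j<\mu_*$, the number $\sqrt{-\zeta_j}=\sqrt{\gamma(\mu_*-\mu_j)-y}$ converges modulo $2\pi$ to $\sqrt{1-\mu_j/\mu_*}\in(0,1]$. Hence $\Delta(\zeta_j)\le-c_1\sqrt\gamma$ for large $r$, with $c_1>0$ fixed. For $\mu_j=\mu_*$, we have $\zeta_j=y$.

Suppose that $\alpha_*(\gamma)>a$, and take a kernel as at the start of the proof. The entire function $P$ has order at most $\frac12$. Hadamard's factorization gives $P'(x)/P(x)=\sum_\xi(x-\xi)^{-1}$, where $\xi$ runs over the zeros of $P$. These satisfy $\operatorname{Re}\xi<-a$, so $P$ is nondecreasing on $[-a,\infty)$. Multiplying (14) by $P(y)$ therefore gives

$$0<\Delta(y)-c_1\sqrt\gamma\sum_{\mu_j<\mu_*}\theta_j^2.$$

This fails for large $r$, since $\Delta(y)\le\sqrt y\,\gamma^{\sqrt c}=o(\sqrt\gamma)$. Hence $\alpha_*(\gamma)\le\gamma\mu_*-c\ln^2\gamma$ for all large $r$ in the sequence. Letting $c\uparrow\frac14$ proves (ii).

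*Proof of (iii).* By (3), $\mu_*=\mu_2$. Put $b=\gamma\mu_2$. If $\mu_2$ is multiple, every term of (6) vanishes at $\zeta=-b$, and we are done. Assume that $\mu_2$ is simple. We use a sign argument in the spirit of the parity interlacing property [16].

The sequence $\sqrt{b+p_n}$ starts at $\sqrt b$ and increases to infinity by steps of at most $\pi$. So there is $n\ge0$ with

$$\sin\sqrt{b+p_n}\ge0,\qquad \sqrt{b+p_n}\le\sqrt b+2\pi.$$

In particular, $p_n=O(\sqrt\gamma)$. By (6),

$$\chi(-p_n)=\omega_{\{1\}}P(-p_n)\prod_{j\ge2}\Delta(\gamma\mu_j-p_n),$$

$$\chi(-p_n-b)=\omega_{\{2\}}P(-p_n)\,\Delta(-p_n-b)\prod_{j\ge3}\Delta\big(\gamma(\mu_j-\mu_2)-p_n\big).$$

For large $\gamma$, independently of $k$, both products over $j$ are positive. Since $\Delta(-p_n-b)\le0$, we obtain $\chi(-p_n)\chi(-p_n-b)\le0$. Thus $\chi$ has a zero in $[-p_n-b,-p_n]$, and $\sigma(k,\gamma)\le b+p_n$. ∎

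### B. Arbitrary controllers

A centralized controller can exceed the threshold $\gamma\mu_*$ on a graph without resonances [7], [8]. We now show that it cannot substantially do so on all nearby graphs. The obstruction is a resonance of the type found in [9].

**Theorem 4.** *There is $C>0$, depending only on $L$ and $S$, with the following property. For every large $\gamma$, the weights $a_{ij}$, $i\neq j$, including the zero ones, can be increased by at most $C\gamma^{-1/2}$ so that the following hold on the new graph.*

*(i) If $\alpha<\gamma\mu_*-\frac14\ln^2\gamma$, the kernel of Theorem 2 still gives synchronization.*

*(ii) If $\alpha\ge\gamma\mu_*+C\sqrt\gamma$, there is an initial error for which no inputs $u_i\in\mathbf L^2_{\rm loc}[0,\infty)$, $i\in S$, make $e(t)$ tend to zero in $\mathbf L^2$.*

*In both statements, $\mu_*$ refers to the original graph.*

*Proof.* Let $\eta=7\sqrt{\mu_*/\gamma}$. Put $\mu_1'=0$ and $\mu_j'=\mu_j+N\eta$ for $j\ge2$. Let $m$ be the smallest index with $p_m\ge\gamma(\mu_*+N\eta)$. Then $p_m=\gamma\mu_*+O(\sqrt\gamma)$.

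If $\mu_j\le\mu_*$, let $n_j$ be the largest index with $p_{n_j}\le p_m-\gamma\mu_j'$, and set $\tilde\mu_j=(p_m-p_{n_j})/\gamma$. Otherwise, set $\tilde\mu_j=\mu_j'$. Then $\tilde\mu_1=0$. Since $2\pi<7$, for large $\gamma$ we have

$$0\le\tilde\mu_j-\mu_j'\le(2m+1)\pi^2/\gamma\le\eta.$$

The symmetric matrix $\tilde L=\sum_j\tilde\mu_jv_jv_j^T$ therefore satisfies

$$\tilde L-L=\eta(NI-\mathbf 1_N\mathbf 1_N^T)+E,\qquad \|E\|\le\eta,\quad E\mathbf 1_N=0.$$

The off-diagonal entries of $\tilde L-L$ lie in $[-2\eta,0]$. So $\tilde L$ is the Laplacian of a graph whose weights exceed the original ones by at most $2\eta$.

For (i), note that $\tilde L$ has the same eigenvectors $v_j$, and hence the same weights $\omega_J$. For large $\gamma$, we have $\mu_j\le\tilde\mu_j\le D$. Equal eigenvalues remain equal, and $\tilde\mu_j-\tilde\mu_i\in[d,D]$ whenever $\mu_j>\mu_i$. The proof of Theorem 2 thus applies unchanged with $\zeta_j=\zeta+\gamma\tilde\mu_j$.

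For (ii), let

$$\psi(x)=\sum_{\mu_j\le\mu_*}\theta_jv_j\cos(n_j\pi x).$$

Then $\psi''-\gamma\tilde L\psi=-p_m\psi$, $\psi'(0)=\psi'(1)=0$ and $\psi(0)=v_*$. The input vector $u$ is supported on $S$, where $v_*$ vanishes. Testing the error equation with $\psi$ gives

$$\frac d{dt}\langle\psi,e\rangle=(\alpha-p_m)\langle\psi,e\rangle-v_*^Tu=(\alpha-p_m)\langle\psi,e\rangle.$$

If $\alpha\ge p_m$ and the initial error is $\psi$, then $e(t)$ does not tend to zero. ∎

## VI. Numerical example

We take the network of [1]. It has $N=5$, $S=\{1,2,3\}$ and the edges $\{1,3\},\{2,4\},\{3,4\},\{4,5\}$, all of weight one. The values below are computed from the formulas above, without simulation.

The characteristic polynomial of $L$ is $\mu(\mu-1)(\mu^3-7\mu^2+13\mu-5)$. Its roots are approximately $0$, $0.519$, $1$, $2.311$ and $4.170$. An eigenvector for $\mu\ne1$ can be scaled so that its entries at the nodes $2,4,5$ are $1,\,1-\mu,\,1$. Hence no nonzero vector supported on $U=\{4,5\}$ is orthogonal to both $v_4$ and $v_5$.

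With (3), this gives $\mu_*=\mu_4\approx2.311$, and the assumption of Theorem 3(ii) holds. In comparison, $\lambda_{\min}(L_{UU})=2-\sqrt2\approx0.586$.

| Design | Coupling gain | Range of $\alpha$ |
|---|---|---|
| Constant kernel, condition (1) | large enough | $\alpha<3\pi^2/20\approx1.48$ |
| Constant kernel, Proposition 2 | large enough | $\alpha<\pi^2\approx9.87$ |
| Theorem 1 with $a=20$ | $\gamma\ge286$ | $\alpha<20$ |
| Theorem 2 | $\gamma\ge\gamma_0$ | $\alpha<\mu_4\gamma-\frac14\ln^2\gamma$ |

The kernel in the third row is $k(x)\approx203.52-103.09\cos(\pi x)$.

## VII. Conclusion and future outlook

On a connected undirected graph, static local boundary feedback synchronizes the network for every reaction coefficient once the coupling is strong enough. For common kernels that also stabilize an isolated agent, the threshold on $\alpha$ is asymptotic to $\gamma\mu_*$. The same slope bounds what any controller can guarantee when the weights may be perturbed by $O(\gamma^{-1/2})$.

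For a fixed graph and $s\ge2$, we have not determined whether a larger slope is possible with agent-dependent kernels, or with a common kernel that fails to stabilize an isolated agent. Directed graphs, and a version of Theorem 2 with a moderate value of $\gamma_0$, are also left open.
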